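# An Elementary Proof of the Mean-Variance Expansion for the Free Energy of Small Noise Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the error estimate of Kannari, Naito and Yamada for the mean-variance expansion of the free energy of a diffusion with noise level $\varepsilon\in(0,1]$. For risk aversion $\gamma$ in a bounded interval, the error is $O(\gamma^2)$, $O(\gamma^2\varepsilon^3)$ or $O(\gamma^2\varepsilon^4)$ according to whether the payoff is bounded measurable, Lipschitz or $C_b^2$. We assume a $C_b^2$ drift, a Lipschitz diffusion coefficient and an exponential integrability condition. This condition is automatic if the diffusion coefficient is bounded or the payoff is bounded below, and it cannot be omitted in general. The proof combines Taylor's formula with the reflection $W\mapsto -W$ of the Brownian motion. It uses no Malliavin calculus, control theory or ellipticity.

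**Keywords:** free energy; mean-variance expansion; small noise diffusion; antithetic variates; indifference pricing

## 1. Introduction

Several questions in control theory, statistical physics and finance lead to the stochastic control problem

$$
\begin{cases}
\displaystyle\inf_h\Big\{E\Big[\frac12\int_0^T|h_s|^2ds\Big]+E[f(X_T^{\varepsilon,h})]\Big\},\\[6pt]
dX_t^{\varepsilon,h}=b(X_t^{\varepsilon,h})dt+\varepsilon\sigma(X_t^{\varepsilon,h})[dW_t+\sqrt\gamma\,h_tdt],\quad X_0^{\varepsilon,h}=x\in\mathbb R^N.
\end{cases}\tag{1}
$$

Examples include risk-sensitive control [1] and rare event simulation [2]. For bounded $f$, the representation in [3] identifies the value of (1) with the free energy $-\gamma^{-1}\log E[\exp\{-\gamma f(X_T^\varepsilon)\}]$, where $X^\varepsilon$ solves the uncontrolled stochastic differential equation (SDE).

In finance, the free energy arises as an exponential utility indifference price. Its approximation by a mean and a variance goes back to Pratt [4] and was developed for incomplete markets in [5–7]. Monoyios [8] expanded the indifference price in the central moments of the payoff. More recently, Hanetho [9] used Taylor's formula to obtain an $O(\gamma^2)$ remainder uniformly over a family of payoffs with a common exponential moment bound.

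Kannari, Naito and Yamada [10] (Theorem 1) found that the remainder also decays with $\varepsilon$, at a rate governed by the regularity of $f$. They expand the controlled SDE in (1) and estimate the resulting terms by Malliavin calculus under uniform ellipticity. We know of no other proof of their $\varepsilon$-dependent bounds.

Our argument borrows the method of antithetic variates [11]. Giles and Szpruch [12] used antithetic pairs of discretized paths to cancel the first-order fluctuation of a smooth payoff. Leach, Lin and Morzfeld [13] used a sign reversal of the noise to remove the leading small noise term of importance sampling weights.

In this paper, we reprove the three bounds of [10] by working directly with the free energy. We assume that $b\in C_b^2$, that $\sigma$ is Lipschitz and that $\gamma$ stays bounded. We also need an exponential moment, which is automatic if $\sigma$ is bounded or $f$ is bounded below. Taylor's formula, applied as in [9] but to one further order, reduces the problem to the third central moment of $f(X_T^\varepsilon)$. This moment is $O(1)$ for bounded $f$ and $O(\varepsilon^3)$ for Lipschitz $f$. For $f\in C_b^2$, reflecting $W$ preserves the law of the centered payoff and reverses its sign up to $O(\varepsilon^2)$, so the moment is $O(\varepsilon^4)$. Both devices are known, and the bounded case already follows from the argument in [9]. Our contribution is to combine them into a short proof of the whole estimate.

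Section 2 contains the setting, the theorem and its proof. Section 3 shows by examples that the rates are sharp and that integrability is needed. Section 4 concludes.

## 2. Asymptotic Expansion of the Free Energy

Let $\mathcal B_b(\mathbb R^N)$ and $C_{\rm Lip}(\mathbb R^N)$ denote the bounded Borel functions and the Lipschitz functions on $\mathbb R^N$. A scalar or vector valued map belongs to $C_b^k$ if its derivatives of orders $1,\dots,k$ are continuous and bounded. The map itself may be unbounded. Thus $C_b^1\subset C_{\rm Lip}$ and $\bigcup_{k\ge2}C_b^k=C_b^2$. We write $|\cdot|$ for the Euclidean norm of a vector or matrix, and $\|\xi\|_p=E[|\xi|^p]^{1/p}$.

Let $W$ be a $d$-dimensional Brownian motion with its augmented filtration, and fix $T>0$ and $x\in\mathbb R^N$. Let $b\in C_b^2(\mathbb R^N;\mathbb R^N)$, and let $\sigma:\mathbb R^N\to\mathbb R^{N\times d}$ be Lipschitz. For $\varepsilon\in[-1,1]$, consider

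$$
dX_t^\varepsilon=b(X_t^\varepsilon)dt+\varepsilon\sigma(X_t^\varepsilon)dW_t,\qquad X_0^\varepsilon=x.\tag{2}
$$

Besides basic Itô calculus and Gronwall's lemma, we use three textbook facts (see [14], Chapters 1, 3 and 5).

- Equation (2) has a unique strong solution, uniqueness in law holds, and $\sup_{|\varepsilon|\le1}\sup_{t\le T}\|X_t^\varepsilon\|_8<\infty$.
- (Burkholder–Davis–Gundy.) For a progressively measurable $\mathbb R^{N\times d}$-valued process $H$,
$$
\Big\|\sup_{t\le T}\Big|\int_0^tH_sdW_s\Big|\Big\|_8\le C_{N,d,T}\sup_{t\le T}\|H_t\|_8.\tag{3}
$$
- (Doob.) A nonnegative continuous submartingale $V$ satisfies $E[\sup_{t\le T}V_t^2]\le4E[V_T^2]$.

Note that $X^0$ is deterministic. Also, $X^{-\varepsilon}$ has the same law as $X^\varepsilon$, because $-W$ is a Brownian motion.

We can now state the result.

**Theorem 1.** *Let $b\in C_b^2$, let $\sigma$ be Lipschitz, let $f\in\mathcal B_b(\mathbb R^N)\cup C_{\rm Lip}(\mathbb R^N)$, and fix any $\Gamma>0$. Assume at least one of the following:*

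*(a) $\sigma$ is bounded;*

*(b) $f$ is bounded below;*

*(c) $\sup_{0<\varepsilon\le1}E[\exp\{-2\Gamma f(X_T^\varepsilon)\}]<\infty$.*

*Then there is a constant $C$ such that, for all $\gamma\in(0,\Gamma]$ and $\varepsilon\in(0,1]$,*

$$
-\frac1\gamma\log E[\exp\{-\gamma f(X_T^\varepsilon)\}]=E[f(X_T^\varepsilon)]-\frac\gamma2\operatorname{Var}[f(X_T^\varepsilon)]+\mathcal E_{\gamma,\varepsilon},\tag{4}
$$

*where*

$$
|\mathcal E_{\gamma,\varepsilon}|\le
\begin{cases}
C\gamma^2&\text{if }f\in\mathcal B_b(\mathbb R^N),\\
C\gamma^2\varepsilon^3&\text{if }f\in C_{\rm Lip}(\mathbb R^N)\cup C_b^1(\mathbb R^N),\\
C\gamma^2\varepsilon^4&\text{if }f\in\bigcup_{k\ge2}C_b^k(\mathbb R^N).
\end{cases}\tag{5}
$$

**Remark 1.** *The bounds (5) are those of [10] (Theorem 1). They cover $\gamma\to0$ and $\varepsilon\to0$, separately or jointly. In [10], the coefficients are smooth with bounded derivatives of all orders, $\sigma$ is uniformly elliptic, and no integrability condition is stated. If "all orders" includes order zero, then (a) holds, and Theorem 1 contains that result in full. If it does not, the statement in [10] needs a further hypothesis, since the free energy can equal $-\infty$ (Section 3.2).*

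**Remark 2.** *Condition (c) loses nothing for small $\gamma$. The mean and variance in (4) are bounded in $\varepsilon$ without any of (a)–(c), by the first part of Step 1 below. Hence (5) at $\gamma=\Gamma$ forces (c) with $\Gamma/2$ in place of $\Gamma$. So the estimate holds for some $\Gamma>0$ if and only if (c) holds for some $\Gamma>0$. The same is true with $\varepsilon$ restricted to a smaller interval $(0,\varepsilon_0]$, because the proof treats each $\varepsilon$ separately.*

**Proof of Theorem 1.** Put $F=f(X_T^\varepsilon)$ and $Y=F-E[F]$. The constant $C$ may change from line to line, but never depends on $\gamma$, $\varepsilon$ or $t\in[0,T]$.

*Step 1: The size of $Y$.* Let $M_t=\int_0^t\sigma(X_s^\varepsilon)dW_s$ and $M^*=\sup_{t\le T}|M_t|$. Since $\sigma$ grows at most linearly, (3) gives $\|M^*\|_8\le C$. Since $b$ is Lipschitz,

$$
|X_t^\varepsilon-X_t^0|\le C\int_0^t|X_s^\varepsilon-X_s^0|ds+\varepsilon M^*.
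$$

Gronwall's lemma yields

$$
|X_t^\varepsilon-X_t^0|\le C\varepsilon M^*,\qquad\text{and hence}\qquad\|X_t^{\pm\varepsilon}-X_t^0\|_8\le C\varepsilon.\tag{6}
$$

It follows that $|E[F]|\le C$ and

$$
\|Y\|_8\le2\|F-f(X_T^0)\|_8\le
\begin{cases}
C&\text{if }f\in\mathcal B_b,\\
C\varepsilon&\text{if }f\in C_{\rm Lip}.
\end{cases}\tag{7}
$$

Next, we check that

$$
Z:=\max\{1,e^{-\Gamma Y}\}\quad\text{satisfies}\quad\|Z\|_2\le C.\tag{8}
$$

Under (b) or (c), this is immediate from $|E[F]|\le C$. In the remaining case, $|\sigma|\le K$ for some $K$ and $f$ is Lipschitz, so $|Y|\le C(1+M^*)$ by (6). For each coordinate $M^i$ and each real $\lambda$, the exponential supermartingale gives $E[e^{\lambda M_t^i}]\le e^{\lambda^2K^2T/2}$. Doob's inequality for $e^{\lambda M^i/2}$ then gives $E[\sup_{t\le T}e^{\lambda M_t^i}]\le4e^{\lambda^2K^2T/2}$. Summing over $i$ and $\lambda=\pm c\sqrt N$ bounds $E[e^{cM^*}]$ uniformly in $\varepsilon$ for every $c>0$, and (8) follows.

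*Step 2: Taylor's formula.* Let $u=E[e^{-\gamma Y}]-1$, so that

$$
\mathcal E_{\gamma,\varepsilon}=\frac\gamma2E[Y^2]-\frac1\gamma\log(1+u).
$$

Expand $e^{-\gamma Y}$ with Lagrange remainders of orders two and four. Since $E[Y]=0$ and $0<e^{-\theta\gamma Y}\le Z$ for $\theta\in[0,1]$,

$$
0\le u\le\frac{\gamma^2}2E[Y^2Z],\qquad
\Big|u-\frac{\gamma^2}2E[Y^2]+\frac{\gamma^3}6E[Y^3]\Big|\le\frac{\gamma^4}{24}E[Y^4Z].
$$

By the Cauchy–Schwarz inequality and (8), $E[Y^kZ]\le C\|Y\|_8^k$ for $k=2,4$. As $|\log(1+u)-u|\le u^2/2$ for $u\ge0$, we obtain

$$
\Big|\mathcal E_{\gamma,\varepsilon}-\frac{\gamma^2}6E[Y^3]\Big|\le C\gamma^3\|Y\|_8^4.\tag{9}
$$

Since $|E[Y^3]|\le\|Y\|_8^3$, $\gamma\le\Gamma$ and $\varepsilon\le1$, the first two cases of (5) follow from (7) and (9). For the third, it remains to show that $|E[Y^3]|\le C\varepsilon^4$ when $f\in C_b^2$.

*Step 3: Reflection.* For $g=b$ and $g=f$, define

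$$
S_t=X_t^\varepsilon+X_t^{-\varepsilon}-2X_t^0,\qquad
\Delta_tg=g(X_t^\varepsilon)+g(X_t^{-\varepsilon})-2g(X_t^0).
$$

By Taylor's formula at $X_t^0$,

$$
|\Delta_tg-\nabla g(X_t^0)S_t|\le C\big(|X_t^\varepsilon-X_t^0|^2+|X_t^{-\varepsilon}-X_t^0|^2\big).
$$

Thus (6) gives

$$
\|\Delta_tg\|_2\le C(\|S_t\|_2+\varepsilon^2).\tag{10}
$$

From (2),

$$
S_t=\int_0^t\Delta_sb\,ds+\varepsilon\int_0^t\{\sigma(X_s^\varepsilon)-\sigma(X_s^{-\varepsilon})\}dW_s.
$$

The last term has $L^2$ norm at most $C\varepsilon^2$, by the Itô isometry, the Lipschitz property of $\sigma$ and (6). So (10) with $g=b$ gives $\|S_t\|_2\le C\int_0^t\|S_s\|_2ds+C\varepsilon^2$, and Gronwall's lemma gives $\|S_T\|_2\le C\varepsilon^2$. Now (10) with $g=f$ yields $\|\Delta_Tf\|_2\le C\varepsilon^2$.

Finally, $\widetilde Y=f(X_T^{-\varepsilon})-E[F]$ has the same law as $Y$, and $Y+\widetilde Y=\Delta_Tf-E[\Delta_Tf]$. By the Cauchy–Schwarz inequality and (7),

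$$
2|E[Y^3]|=\big|E[(Y+\widetilde Y)(Y^2-Y\widetilde Y+\widetilde Y^2)]\big|\le3\|\Delta_Tf\|_2\|Y\|_4^2\le C\varepsilon^4.\tag{11}
$$

This completes the proof. $\square$

**Remark 3.** *The proof in [10] starts from (1) and differentiates the controlled SDE twice in the size of the control. It then uses the Jacobian flow and its inverse, Malliavin integration by parts, the Clark–Ocone formula, gradient bounds for the semigroup and smooth approximation of $f$. None of these is needed above. The process $X^\varepsilon$ is never differentiated in a parameter, and the two-sided bound requires no comparison of controls. Inequality (10) is a variant of [12] (Lemma 2.2), and the bound on $S$ plays the role of [12] (Theorem 4.10). Since ellipticity is not used, case (b) also covers the Black–Scholes basket call of [10] (Section 3.1), whose diffusion coefficient is unbounded and not uniformly elliptic.*

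The proof also identifies the leading term of the error. Let $\kappa_\varepsilon=E[Y^3]$ be the third central moment of $f(X_T^\varepsilon)$.

**Corollary 1.** *Under the assumptions of Theorem 1, there is a constant $C$ such that, for all $\gamma\in(0,\Gamma]$ and $\varepsilon\in(0,1]$,*

$$
\Big|\mathcal E_{\gamma,\varepsilon}-\frac{\gamma^2}6\kappa_\varepsilon\Big|\le
\begin{cases}
C\gamma^3&\text{if }f\in\mathcal B_b(\mathbb R^N),\\
C\gamma^3\varepsilon^4&\text{if }f\in C_{\rm Lip}(\mathbb R^N).
\end{cases}\tag{12}
$$

**Proof of Corollary 1.** Insert (7) into (9). $\square$

## 3. Examples

The following examples are not used in the proof of Theorem 1.

### 3.1. Sharpness under a Brownian Model with Three Payoff Functions

Take $N=d=2$, $T=1$, $x=0$, $b=0$ and $\sigma$ equal to the identity. Then (a) holds and $X_T^\varepsilon=\varepsilon(G,G')$, where $G$ and $G'$ are independent standard normal variables. By Corollary 1, $\gamma^{-2}\mathcal E_{\gamma,\varepsilon}\to\kappa_\varepsilon/6$ as $\gamma\to0$.

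For the bounded payoff $f(y)=\mathbf 1_{\{y_1>0,\,y_2>0\}}$, the variable $f(X_T^\varepsilon)$ is Bernoulli with parameter $1/4$. Hence $\kappa_\varepsilon=3/32$ for every $\varepsilon$.

For the Lipschitz payoff $f(y)=|y_1|$, put $m=E|G|=\sqrt{2/\pi}$. Since $E|G|^3=2m$,

$$
\kappa_\varepsilon=(2m-3m+2m^3)\varepsilon^3=\sqrt{\frac2\pi}\Big(\frac4\pi-1\Big)\varepsilon^3.
$$

For the smooth payoff $f(y)=\sin y_1-\cos y_1$, we have $Y=\varepsilon G+\frac{\varepsilon^2}2(G^2-1)+O(\varepsilon^3)$ in $L^3$. Hence

$$
\kappa_\varepsilon=\frac32E[G^2(G^2-1)]\varepsilon^4+O(\varepsilon^5)=3\varepsilon^4+O(\varepsilon^5).
$$

So in each line of (5), neither exponent can be increased for the class as a whole.

### 3.2. Infinite Free Energy under a Linear Growth Model with a Linear Payoff Function

Take $N=d=1$, $x=0$, $b=0$, $\sigma(y)=\sqrt{1+y^2}$ and $f(y)=-y$. Then $\sigma\ge1$, and all derivatives of $\sigma$ and $f$ of positive order are bounded. By Itô's formula, for $\varepsilon\in(0,1]$,

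$$
\operatorname{arsinh}X_T^\varepsilon=\varepsilon W_T-\frac{\varepsilon^2}2\int_0^T\frac{X_t^\varepsilon}{\sqrt{1+(X_t^\varepsilon)^2}}\,dt\ge\varepsilon W_T-\frac T2.
$$

Since $\sinh$ grows faster than any quadratic, for every $\gamma>0$ we get

$$
E[\exp\{-\gamma f(X_T^\varepsilon)\}]\ge E\big[\exp\{\gamma\sinh(\varepsilon W_T-T/2)\}\big]=\infty.
$$

The free energy is $-\infty$, while the mean and variance are finite. The integrability hypothesis in Theorem 1 therefore cannot be dropped, even under uniform ellipticity.

## 4. Conclusions

We derived the error estimate of [10] from Taylor's formula, Gronwall's lemma and the symmetry of Brownian motion. The proof applies to a $C_b^2$ drift and a Lipschitz, possibly degenerate, diffusion coefficient, with $\gamma$ in a bounded interval. Its integrability hypothesis is automatic for bounded $\sigma$ or for payoffs bounded below, and is necessary up to the choice of $\Gamma$. The three rates reflect the size of one quantity, the third central moment of the payoff.

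## Abbreviations

SDE: stochastic differential equation

## References

1. Whittle, P. Risk-sensitive linear/quadratic/Gaussian control. *Adv. Appl. Probab.* **1981**, *13*, 764–777.
2. Hartmann, C.; Richter, L.; Schütte, C.; Zhang, W. Variational characterization of free energy: Theory and algorithms. *Entropy* **2017**, *19*, 626.
3. Boué, M.; Dupuis, P. A variational representation for certain functionals of Brownian motion. *Ann. Probab.* **1998**, *26*, 1641–1659.
4. Pratt, J.W. Risk aversion in the small and in the large. *Econometrica* **1964**, *32*, 122–136.
5. Davis, M.H.A. Optimal hedging with basis risk. In *From Stochastic Calculus to Mathematical Finance*; Springer: Berlin, Germany, 2006; pp. 169–187.
6. Monoyios, M. Malliavin calculus method for asymptotic expansion of dual control problems. *SIAM J. Financ. Math.* **2013**, *4*, 884–915.
7. Benedetti, G.; Campi, L. Utility indifference valuation for non-smooth payoffs with an application to power derivatives. *Appl. Math. Optim.* **2016**, *73*, 349–389.
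8. Monoyios, M. Performance of utility-based strategies for hedging basis risk. *Quant. Finance* **2004**, *4*, 245–255.
9. Hanetho, J. Restricted entropic and quadratic hedging in the small-risk-aversion limit. *arXiv* **2026**, arXiv:2610.12594.
10. Kannari, M.; Naito, R.; Yamada, T. Asymptotic expansion and weak approximation for a stochastic control problem on path space. *Entropy* **2024**, *26*, 119.
11. Hammersley, J.M.; Morton, K.W. A new Monte Carlo technique: Antithetic variates. *Proc. Camb. Philos. Soc.* **1956**, *52*, 449–475.
12. Giles, M.B.; Szpruch, L. Antithetic multilevel Monte Carlo estimation for multi-dimensional SDEs without Lévy area simulation. *Ann. Appl. Probab.* **2014**, *24*, 1585–1620.
13. Leach, A.; Lin, K.K.; Morzfeld, M. Symmetrized importance samplers for stochastic differential equations. *arXiv* **2017**, arXiv:1707.02695.
14. Karatzas, I.; Shreve, S.E. *Brownian Motion and Stochastic Calculus*, 2nd ed.; Springer: New York, NY, USA, 1991.
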